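# How Short Must a Short Panel Be? Joint Time Series and Panel Limit Theory with Many Survey Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Kuersteiner and Mazzocco (2019) find the joint limit of a time series average of length $\tau$ and an average from a panel with a fixed number of waves, given the aggregate shocks at the panel dates. We ask how many waves, at arbitrary dates, this limit tolerates. Over all absolutely regular shocks with a given polynomial or faster mixing rate $\bar\beta$, a number $k$ of waves is admissible if and only if $\bar\beta(\lceil\epsilon\tau/k\rceil)\log\log\tau\to0$ for every $\epsilon>0$. Under geometric mixing the exact threshold is $k=o(\tau/\log\log\log\tau)$. Under information regularity it is $k=o(\tau)$, while mixingale assumptions alone admit no divergent $k$.

Keywords: stable convergence, data combination, absolute regularity, information regularity, sparse reconstruction

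## 1 Introduction

An estimator that combines a panel with a long aggregate time series is, to first order, a linear combination of two averages. Its coefficients depend on the aggregate shocks at the survey dates, and these shocks also enter the time series average. Conventional standard errors therefore require the time series average to be asymptotically independent of the shocks at the survey dates.

Hahn, Kuersteiner and Mazzocco (2019; henceforth HKM) prove this for stationary mixingales and a fixed number of waves at the start of the time series. Many surveys, however, are repeated throughout the period that the time series covers. This paper determines how many waves are allowed.

The natural guess is any $k=o(\tau)$, since the survey dates then make a negligible direct contribution to the average. We show that the guess is wrong under every positive bound on the rate of absolute regularity ($\beta$-mixing), however fast it decays. The correct condition involves the mixing coefficient at the average spacing of the waves, multiplied by $\log\log\tau$. The guess becomes right when dependence is measured by mutual information.

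Earlier conditional limit theorems treat a fixed number of dates. Eagleson (1976) and Dedecker and Merlevède (2002) condition on a fixed sigma-field. Hahn, Kuersteiner and Mazzocco (2016) place a fixed panel inside the time series sample. Gouëzel (2020) conditions on fixed functions of finitely many distant dates. For a growing number of dates, the usual blocking argument pays one mixing coefficient per wave and needs $k\beta(\lceil\epsilon\tau/k\rceil)\to0$. When $\beta(m)=O(m^{-a})$ this gives $k=o(\tau^{a/(1+a)})$, whereas the true threshold is $k=o(\tau/(\log\log\tau)^{1/a})$.

The closest work is the theory of sparse reconstruction of Galicza and Pete (2024a, 2024b). They show that a vanishing fraction of the coordinates cannot predict a transitive function of independent variables. They extend this to Markov fields with strong spatial mixing and, for the sample mean, to certain finitary factors of independent variables. Our results use no Markov or coding structure, and to our knowledge they are the first exact thresholds in terms of mixing coefficients.

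The proof of sufficiency is an induction over scales. At each scale we reveal a few additional stretches of data, which make the process nearly Markov. The errors are increments of one bounded martingale, so a single mixing coefficient pays for all scales. Under information regularity we instead reveal noisy block sums and use the identity of Guo, Shamai and Verdú (2005). The idea of adding weak side information to control conditional correlations comes from work on coding and graphical models, such as Montanari (2008).

The proof of necessity hides rare large deviations in parity checks. This device is additive secret sharing. It is related to the bilaterally deterministic processes of Ornstein and Weiss (1975) and Burton, Denker and Smorodinsky (1996).

## 2 Model and Motivating Example

The aggregate shocks $\{\nu_t\}_{t\in\mathbb Z}$ are real valued and strictly stationary, with mean zero. For a set of dates $A$, write $\mathcal F_A=\sigma(\nu_t:t\in A)$ and $S_A=\sum_{t\in A}\nu_t$. Intervals of dates are intervals of integers.

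A *design* is a sequence of nonrandom, nonempty sets $D_\tau\subset[1,\tau]$ of survey dates. Individual $i$ contributes the score
$$y_i=\Upsilon_\tau\big((\nu_t)_{t\in D_\tau},u_i\big),$$
where the $u_i$ are iid and independent of the shocks. Put
$$Y_n=\frac1{\sqrt n}\sum_{i=1}^n y_i,\qquad Z_\tau=\frac{S_{[1,\tau]}}{\sqrt\tau},\qquad \mathcal A_\tau=\sigma(\nu_t:t\le0\text{ or }t\in D_\tau).$$
The short panel of HKM (Section 3.4) is $D_\tau=[1,T]$ with $T$ fixed.

As an example, take the treatment effect model of HKM, but let the effect be $\pi=\vartheta/(1+x^2)$, where $x=\min_{t\in D_\tau}\nu_t$ is the worst shock at a survey date. The panel gives an estimator with $\sqrt n(\hat\pi-\pi)\approx Y_n$. The observed series is $z_t=\phi+\nu_t$, with sample mean $\hat\phi$. Set $\hat x=\min_{t\in D_\tau}z_t-\hat\phi$ and $\hat\vartheta=\hat\pi(1+\hat x^2)$. The linear term of $\sqrt n(\hat\vartheta-\vartheta)$ is
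$$(1+x^2)\,Y_n-2\pi x\sqrt{n/\tau}\,Z_\tau. \tag{1}$$
The coefficients are $\mathcal A_\tau$-measurable and change with $\tau$. Stable convergence with respect to a fixed sigma-field does not determine the distribution of (1).

## 3 Limit Theory

Compare the joint law of $(\nu_t)_{t\le0}$ and $(\nu_t)_{t\ge m}$ with the product of their laws. The total variation distance between the two, taken as a supremum over events, is $\beta(m)$. The Kullback–Leibler divergence of the first from the second is $I(m)$. The process is *information regular* if $I(m)\to0$. We write $\|\cdot\|_q$ for the $L_q$ norm and $\|\cdot\|=\|\cdot\|_2$.

**Condition 1.** For some $r>2$ and $a>r/(r-2)$, $E|\nu_0|^r<\infty$ and $\beta(m)=O(m^{-a})$.

Under Condition 1, $Z_\tau\to_dN(0,\eta)$ with $\eta=\sum_{t\in\mathbb Z}E[\nu_0\nu_t]$ (Ibragimov, 1962). For any process with this limit, call a design **short** if
$$\big\|E[e^{isZ_\tau}\mid\mathcal A_\tau]-e^{-s^2\eta/2}\big\|_1\to0\quad\text{for every real }s. \tag{2}$$
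For a fixed panel, (2) is the conditional limit theorem that HKM use.

### 3.1 Predicting the Time Series Average

A *cell* is an interval of $m$ dates. Define
$$\rho_m(N)=\sup\frac{\|E[S_A\mid\mathcal F_{J\setminus A}]\|^2}{|J|},$$
where $J$ ranges over finite intervals and $A\subset J$ over unions of at most $N$ disjoint cells.

**Theorem 1.** *Assume Condition 1.*

*(i) There are $C<\infty$ and $\epsilon_m\to0$ such that, for all $m$ and all $N\ge16$,*
$$\rho_m(N)\le C\beta(m)\log\log N+\epsilon_m .$$

*(ii) If $I(m)\to0$, then $\sup_N\rho_m(N)\to0$ as $m\to\infty$.*

**Proof.** See Appendix.

### 3.2 Conditional Time Series CLT

**Theorem 2.** *Assume Condition 1 and $|D_\tau|=o(\tau)$. The design is short in each of the following cases.*

*(i) $D_\tau$ is a union of at most $k_\tau$ intervals, and there are positive integers $m_\tau$ with $k_\tau m_\tau=o(\tau)$ and $\beta(m_\tau)\log\log\tau\to0$.*

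*(ii) $I(m)\to0$.*

**Proof.** See Appendix.

In part (i) a spell of consecutive waves counts only once. Part (ii) covers the Gaussian autoregression in the example of HKM, where $I(m)=-\frac12\log(1-\theta^{2m})$ for the autoregressive coefficient $\theta$.

### 3.3 The Exact Threshold

The iterated logarithm cannot be removed, even for bounded martingale differences.

**Theorem 3.** *Let $\bar\beta$ be a positive sequence that is nonincreasing and tends to zero. Let integers $m_h,k_h\to\infty$ satisfy $\bar\beta(2m_h)\log\log k_h\to\lambda\in(0,\infty]$, and let $0<\gamma<1$. There is a stationary ergodic martingale difference sequence with $1\le|\nu_t|\le2$ and $\beta(m)\le\bar\beta(m)$ for all $m\ge1$, such that along a subsequence*
$$\liminf_h\frac{\|E[Z_{k_hm_h}\mid\nu_{m_h},\nu_{2m_h},\dots,\nu_{k_hm_h}]\|^2}{\|Z_{k_hm_h}\|^2}\ \ge\ \frac{\lambda}{\lambda+12}-\gamma .$$
*For $\lambda=\infty$ the right side is read as $1-\gamma$.*

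**Proof.** See Appendix.

Thus equally spaced waves of vanishing density can reveal almost all of the variance of $Z_\tau$. Theorems 2 and 3 together give the main result.

**Theorem 4.** *Fix $r>2$ and $a>r/(r-2)$. Let $\bar\beta(m)=O(m^{-a})$ be positive and nonincreasing, and let $1\le k_\tau\le\tau$ be integers. The following are equivalent.*

*(a) For every process with $E|\nu_0|^r<\infty$ and $\beta\le\bar\beta$, every design with $|D_\tau|\le k_\tau$ is short.*

*(b) $\bar\beta(\lceil\epsilon\tau/k_\tau\rceil)\log\log\tau\to0$ for every $\epsilon>0$.*

**Corollary 1.** *Let $k_\tau\to\infty$. All designs with at most $k_\tau$ dates are short, for all processes in a class on the left, exactly when the condition on the right holds.*

| Class of aggregate shocks | Condition |
|---|---|
| Condition 1 and $I(m)\to0$ | $k_\tau=o(\tau)$ |
| Condition 1 and $\beta(m)=O(e^{-cm})$, $c>0$ | $k_\tau=o(\tau/\log\log\log\tau)$ |
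| Condition 1 with a given exponent $a$ | $k_\tau=o(\tau/(\log\log\tau)^{1/a})$ |
| Bounded ergodic martingale differences | never |

**Proof.** See Appendix for Theorem 4 and Corollary 1.

The processes in the last row satisfy the assumptions of HKM. Mixingale conditions alone therefore cannot support (2) for arbitrary designs with a growing number of waves.

### 3.4 Joint Convergence

**Condition 2.** For constants $\delta\in(0,1]$ and $\bar K<\infty$ and all $\tau$, almost surely $E[y_i\mid\mathcal A_\tau]=0$, $E[|y_i|^{2+\delta}\mid\mathcal A_\tau]\le\bar K$ and $\sigma_\tau^2\equiv E[y_i^2\mid\mathcal A_\tau]\ge1/\bar K$.

**Theorem 5.** *Assume Conditions 1 and 2 and let the design be short. Then for every $M<\infty$, as $n,\tau\to\infty$,*
$$E\sup_{|s|,|t|\le M}\Big|E[e^{itY_n+isZ_\tau}\mid\mathcal A_\tau]-e^{-(t^2\sigma_\tau^2+s^2\eta)/2}\Big|\to0 .$$

**Proof.** See Appendix.

## 4 Standard Errors

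Expression (1) has the form $\alpha_YY_n+\alpha_ZZ_\tau$ with $\mathcal A_\tau$-measurable loadings that are not both zero. The standard error proposed by HKM leads to the ratio
$$T_{n,\tau}=\frac{\alpha_YY_n+\alpha_ZZ_\tau}{(\alpha_Y^2\sigma_\tau^2+\alpha_Z^2\eta)^{1/2}} .$$

**Corollary 2.** *Assume Conditions 1 and 2 and $\eta>0$. Then $T_{n,\tau}\to_dN(0,1)$ for every sequence of such loadings if and only if the design is short.*

**Proof.** See Appendix.

The denominator may be replaced by any estimate whose ratio to it tends to one in probability. Below the threshold of Theorem 4, the fixed-panel variance formula for the linear term thus needs no correction, wherever the waves fall. Above the threshold it fails for some process, design and loadings.

## 5 Conclusions

A panel can have almost as many waves as the time series has observations and still behave like a short panel. Under information regularity any vanishing fraction of the dates may be surveyed. Under absolute regularity the spacing must be large enough for the mixing coefficient to offset a factor $\log\log\tau$, and this requirement is exact.

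These are worst-case thresholds for designs fixed in advance. We have not treated dates chosen in response to the shocks, or found the threshold for mixing rates slower than those in Condition 1.

## Appendix: Proofs

Condition 1 is in force through the proof of Theorem 2. Constants $C$ depend only on the law of the process and on $r$ and $a$. We write $\langle U,V\rangle=E[UV]$. In an auxiliary Hilbert space the norm is $|\cdot|$ and the inner product is a dot.

### A.1 Preliminaries

**(F1)** If $j$ successive groups of dates are at distance at least $g$ from one another, their joint law is within $(j-1)\beta(g)$ of the product of their laws. This follows by induction on $j$.

**(F2)** If $U,V$ are centered and their joint law is within total variation $d$ of a product law, then $|\langle U,V\rangle|\le Cd^{1-2/q}\|U\|_q\|V\|_q$ for $q>2$ (Davydov, 1968).

**(F3)** There is $p\in(2,4)$ with $\|S_A\|_p\le C|A|^{1/2}$ for every finite $A$. In particular $\rho_m(N)\le C$.

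To see (F3), choose $2<p<\min(r,4)$ with $a(2/p-2/r)>1$. McLeish (1975) gives $\|E[\nu_j\mid\mathcal F_{(-\infty,0]}]\|_q\le C\beta(j)^{1/q-1/r}$ for $1\le q\le r$. By Hölder's inequality,
$$\|\nu_0E[\nu_j\mid\mathcal F_{(-\infty,0]}]\|_{p/2}\le C\beta(j)^{2/p-2/r},$$
which is summable. For centered $X_i$ adapted to a filtration $\mathcal M_i$, Dedecker and Doukhan (2003, Proposition 4) give
$$\Big\|\sum_iX_i\Big\|_p^2\le2p\sum_{i\le j}\|X_iE[X_j\mid\mathcal M_i]\|_{p/2}.$$
Apply this to $X_i=\nu_i1\{i\in A\}$.

**(F4)** Let $H$ be a conditional expectation, and let $H',H''$ be conditional expectations given smaller sigma-fields. Expanding the first term on the right shows that
$$\langle HU,HV\rangle=\langle(H-H')U,(H-H'')V\rangle+\big[\langle H'U,V\rangle+\langle U,H''V\rangle-\langle H'U,H''V\rangle\big].$$

For large $m$ put $g=\lceil\sqrt m\rceil$. The *core* $c^\circ$ of a cell $c$ is $c$ without its first and last $g$ dates.

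**Lemma 1.** *Let $X=m^{-1/2}S_{c^\circ}$ and let $\xi$ be an independent standard normal variable. For $v\ge0$,*
$$\|E[X\mid\mathcal F_{\mathbb Z\setminus c},\sqrt vX+\xi]\|^2\le C(\beta(g)+\sqrt v)^{1-2/p}.$$
*Moreover, $\rho_m(N)\to0$ as $m\to\infty$ for each fixed $N$.*

**Proof.** Replacing $\sqrt vX+\xi$ by $\xi$ changes the joint law of $X$ and the conditioning variables by at most $\sqrt vE|X|$. By (F1), the resulting law is within $2\beta(g)$ of a product law. Apply (F2) and (F3) to $X$ and its conditional expectation.

Taking $v=0$ and applying (F3) to $c\setminus c^\circ$ gives $\|E[S_c\mid\mathcal F_{\mathbb Z\setminus c}]\|=o(\sqrt m)$. The triangle inequality gives the last claim. ∎

### A.2 An Approximate Markov Property

Fix $m$ with $\beta(m)\le1/16$. For a cell $c$, let $P$ be the law of $(\nu_t)_{t\notin c}$. Let $Q$ be the product of the laws of the parts before and after $c$, and put $\mu=(P+Q)/2$.

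The *collar* of width $\ell$ consists of the $2\ell$ dates outside $c$ within distance $\ell$ of it. Let $f_\ell$ be the density of $P$ with respect to $\mu$ on the sigma-field of the collar. Then $(f_\ell)$ is a $\mu$-martingale with values in $[0,2]$, and $E_\mu|f_\ell-1|\le\beta(m)$. By stationarity $\Delta(\ell)=E_\mu(f_\ell-1)^2$ does not depend on $c$. For $\ell\le L$,
$$0\le\Delta(\ell)\le\beta(m),\qquad \Delta(L)-\Delta(\ell)=E_\mu(f_L-f_\ell)^2. \tag{3}$$

Call an interval $K$ an *$(R,\ell)$-screen* for a set $O$ if it contains $R$ cells such that:

- the cells are disjoint from $O$;
- their collars of width $\ell$ lie in $O\cap K$;
- the $R$ intervals formed by the cells with their collars are at distance at least $\ell$ from one another.

**Lemma 2.** *Let $O$ and an $(R,\ell)$-screen $K$ for $O$ lie in an interval $J$ with $|J|\le L$. Put $O'=\{t\in O:t\le\max K\}$. Let $V$ be a function of the shocks at the dates of $J$ before $K$, with values in the unit ball of a separable Hilbert space. Then*
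$$\|E[V\mid\mathcal F_O]-E[V\mid\mathcal F_{O'}]\|^2\le C\big(\Delta(L)-\Delta(\ell)+R^{-1}+\beta(\ell)\big).$$
*The same holds with time reversed.*

**Proof.** Put $\theta=\Delta(L)-\Delta(\ell)$. Take the $i$th cell of the screen, with its measures $P,Q,\mu$. Let $O_i$ be the part of $O$ before this cell, and define
$$V_i=E[V\mid\mathcal F_{O_i}],\quad W=V-V_i,\quad e=E_P[W\mid\mathcal F_O],\quad G_i=\{|f_\ell-1|\le\tfrac12\}.$$
Choose versions with $|W|,|e|\le2$ everywhere. We first bound $x=E_P[1_{G_i}|e|^2]$.

Under $Q$ the two sides of the cell are independent, so $E_Q[W\mid\mathcal F_O]=0$. The variables $f_\ell$, $1_{G_i}$ and $e$ are $\mathcal F_O$-measurable. On the collar of width $L$, the densities of $P$ and $Q$ are $f_L$ and $2-f_L$. Hence
$$\begin{aligned}
\tfrac12x&\le E_P[1_{G_i}(2-f_\ell)\,W\cdot e]-E_Q[1_{G_i}f_\ell\,W\cdot e]\\
&=2E_\mu[1_{G_i}(f_L-f_\ell)\,W\cdot e]\le4\sqrt\theta\,\big(E_\mu[1_{G_i}|e|^2]\big)^{1/2}.
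\end{aligned}$$
Splitting according to whether $f_L\ge1/4$ gives
$$E_\mu[1_{G_i}|e|^2]\le4x+4\mu(|f_L-f_\ell|>\tfrac14)\le4x+64\theta .$$
Thus $x^2\le64\theta(4x+64\theta)$, which implies $x\le272\,\theta$.

Next, $P(G_i^c)\le2\mu(G_i^c)\le4\beta(m)\le1/4$. Let $G$ be the event that at least half of the $G_i$ occur. Indicators of distinct $G_i$ have covariance at most $\beta(\ell)$, so Chebyshev's inequality gives $P(G^c)\le16(R^{-1}+\beta(\ell))$.

On $G$, let $\hat V$ be the average of the $V_i$ over those $i$ for which $G_i$ occurs. Off $G$, let $\hat V=0$. Then $\hat V$ is $\mathcal F_{O'}$-measurable, and convexity gives
$$\|E[V\mid\mathcal F_O]-\hat V\|^2\le\frac2R\sum_{i=1}^R272\,\theta+P(G^c).$$
The lemma follows because $E[V\mid\mathcal F_{O'}]$ is the best $\mathcal F_{O'}$-measurable approximation to $E[V\mid\mathcal F_O]$. ∎

### A.3 Proof of Theorem 1(i)

We may assume $\beta(m)\le1/16$, taking $\epsilon_m=C$ for the finitely many other $m$. Put
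$$N_w=(w!)^4,\qquad\theta_w=\Delta(mN_{w+2})-\Delta(mN_{w-3}),\qquad\delta_w=\theta_w\log w+w^{-2}.$$
We show that, for all $w$ beyond a constant that does not depend on $m$,
$$\rho_m(N_{w+1})\le\rho_m(N_w)+C\delta_w. \tag{4}$$
This suffices. By (3), $\sum_w\theta_w\le5\beta(m)$. Since $N\le N_{\lceil\log N\rceil}$, summing (4) from any large $w_0$ gives
$$\rho_m(N)\le\rho_m(N_{w_0})+C/w_0+C\beta(m)\log\log N.$$
By Lemma 1, $\epsilon_m=\inf_{w_0}\{\rho_m(N_{w_0})+C/w_0\}$ tends to zero.

To prove (4), let $A\subset J$ consist of $N$ cells, with $N_w<N\le N_{w+1}$. If $|J|>mN_{w+2}$, then (F3) gives $\|S_A\|^2\le Cw^{-4}|J|$. So assume $|J|\le mN_{w+2}$.

*Step 1: blocks and screens.* Group the cells, in order, into packets of $N_{w-1}$ cells, leaving a remainder at the end. The hull of a set is the smallest interval containing it. Select every $w^4$th packet, choosing the residue class so that the hulls of the selected packets have total length at most $w^{-4}|J|$. Call these hulls $\Gamma_1<\dots<\Gamma_{B-1}$.

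The hulls divide the other cells into blocks $A_1,\dots,A_B$ of at most $N_w$ cells each. The two end blocks may be empty. With $M=mN_w$,
$$B\le3N/N_w\le Cw^4,\qquad BM\le3|J|.$$

Split each selected packet into $(w-1)^4$ runs of $N_{w-2}$ cells, and call a middle cell of each run a *hole*. Let $O$ be $J$ with the blocks and the holes removed. Then $O\supset J\setminus A$.

Put $R=\lfloor(w-1)^4/3\rfloor$ and $\ell=mN_{w-3}$. In $\Gamma_x$, let $K_x^-$ be the hull of the first $R$ runs and $K_x^+$ the hull of the last $R$ runs. Each hole has at least $2\ell$ dates of its run on either side, so both hulls are $(R,\ell)$-screens for $O$. They are at distance at least $N_{w-2}$ from each other.

Let $H$, $H_x$ and $H^x$ be the conditional expectations given the shocks in $O$, in $O\cap(-\infty,\max K_x^-]$ and in $O\cap[\min K_x^+,\infty)$. Put $X_b=M^{-1/2}S_{A_b}$, so that $\|X_b\|_p\le C$.

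*Step 2: a tail bound.* In $L_2[0,1]$ let $\varphi_i(z)=z^{i-1}$, so that $\varphi_i\cdot\varphi_{i'}=1/(i+i'-1)$. Hilbert's inequality says that this Gram matrix has norm at most $\pi$. Hence $\sum_i(\varphi_i\cdot f)^2\le\pi|f|^2$ for every $f$. Also $\sum_{i\le B}|\varphi_i|^2\le C\log w$.

Consider any sum $V=\sum_iX_{b_i}\varphi_i$ over distinct blocks $b_1,b_2,\dots$. We claim that, for a constant $C_0$,
$$E\big[|V|^21\{|V|^2>C_0\log w\}\big]\le Cw^{-2}. \tag{5}$$

Fix a large integer $j$ and cut the blocks into groups of $N_{w-j}$ consecutive cells. Only the very last group can be incomplete, and there are at most $Cw^{4j+4}$ groups. Write $V=\sum_l\xi_l$, where $\xi_l$ is the contribution of group $l$. By (F3) and the two bounds on the $\varphi_i$,
$$\Lambda\equiv\sup_{|f|\le1}\sum_lE(\xi_l\cdot f)^2\le C,\qquad\sum_lE|\xi_l|^2\le C\log w,\qquad\sum_lE|\xi_l|^p\le Cw^{4-2j(p-2)}.$$

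Treat odd and even $l$ separately. By (F1), each family can be replaced by an independent one at a total variation cost of $Cw^{4j+4}\beta(N_{w-j})$, which decays faster than any power of $w$. For independent centered summands, the Fuk–Nagaev inequality of Einmahl and Li (2008) states that
$$P\Big(\big|\textstyle\sum_l\xi_l\big|\ge2E\big|\sum_l\xi_l\big|+z\Big)\le e^{-z^2/(3\Lambda)}+Cz^{-p}\sum_lE|\xi_l|^p .$$
Here $E|\sum_l\xi_l|\le C\sqrt{\log w}$. Take $z$ to be a large multiple of $\sqrt{\log w}$. For $j$ and $C_0$ large enough we get
$$P(|V|^2>C_0\log w)\le Cw^{-10p/(p-2)}.$$
Since $\|V\|_p\le Cw^4$, Hölder's inequality gives (5).

Truncate $V$ as in (5) and apply Lemma 2 with $L=mN_{w+2}$. If all blocks in $V$ precede $\Gamma_x$, this gives
$$\|(H-H_x)V\|^2\le C\delta_w. \tag{6}$$
The same bound holds for $H^x$ if all blocks in $V$ follow $\Gamma_x$.

*Step 3: variances.* Let $J_b$ be the interval from the start of $\Gamma_{b-1}$ to the end of $\Gamma_b$. For the end blocks use the corresponding end of $J$, and omit the corresponding deletion below.

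By (6) with $V=X_b\varphi_1$, deleting from $O$ the dates after $K_b^-$ lowers $\|E[X_b\mid\mathcal F_O]\|^2$ by at most $C\delta_w$. The interval $K_{b-1}^+$ is a screen for the remaining set. By the same argument, deleting the dates before it costs at most another $C\delta_w$. What is left lies in $J_b\setminus A_b$, so
$$M\|HX_b\|^2\le\rho_m(N_w)|J_b|+CM\delta_w.$$
Since $\sum_b|J_b|\le(1+w^{-4})|J|$,
$$M\sum_b\|HX_b\|^2\le(\rho_m(N_w)+C\delta_w)|J|. \tag{7}$$

*Step 4: covariances.* For $b\le x<b'$, apply (F4) to $X_b$ and $X_{b'}$ with $H'=H_x$ and $H''=H^x$. By (F2), the bracket is at most $C\beta(N_{w-2})^{1-2/p}$ in absolute value.

Average over the $b'-b$ choices of $x$, and note that $1/(b'-b)=\varphi_{x+1-b}\cdot\varphi_{b'-x}$. Define
$$V_x^-=\sum_{b\le x}X_b\varphi_{x+1-b},\qquad V_x^+=\sum_{b'>x}X_{b'}\varphi_{b'-x}.$$
Then, by the Cauchy–Schwarz inequality and (6),
$$\begin{aligned}
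\sum_{b<b'}\langle HX_b,HX_{b'}\rangle&\le\sum_xE\big[(H-H_x)V_x^-\cdot(H-H^x)V_x^+\big]+CB^2\beta(N_{w-2})^{1-2/p}\\
&\le CB\delta_w .
\end{aligned}$$
Together with (7), this gives $\|H\sum_bS_{A_b}\|^2\le(\rho_m(N_w)+C\delta_w)|J|$.

By (F3), the sum over the selected packets has norm at most $Cw^{-2}|J|^{1/2}$. Since $O\supset J\setminus A$ and both $\rho_m$ and $\delta_w$ are nonnegative, with $\rho_m\le C$, the triangle inequality gives (4). ∎

### A.4 Proof of Theorem 1(ii)

Let $c_1<\dots<c_B$ be the cells of $A$. Put $X_b=m^{-1/2}S_{c_b^\circ}$ and $W_b^v=\sqrt vX_b+\xi_b$, where the $\xi_b$ are iid standard normal and independent of the shocks.

Let $H$ be the conditional expectation given $\mathcal F_{J\setminus A}$ and all the $W_b^v$. Let $\mathcal C_x$ be generated by the shocks in $J\setminus A$ before $c_x$. Let $H_x$ condition on $\mathcal C_x$ and $W_1^v,\dots,W_x^v$, and define $H^x$ symmetrically from the right. All three operators depend on $v$.

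For a square integrable vector $X$ and $W^v=\sqrt vX+\xi$, Guo, Shamai and Verdú (2005) show that the mutual information satisfies
$$I(X;W^s)=\frac12\int_0^s\|X-E[X\mid W^v]\|^2\,dv.$$
Take $X=(X_1,\dots,X_x)$. Let $\mathcal R_x$ be generated by all shocks after $c_x$ and the $\xi_b$ with $b>x$. Apply the identity conditionally on $\mathcal C_x$ and conditionally on $\mathcal C_x\vee\mathcal R_x$, and subtract. The sigma-field of $H$ lies between $\sigma(W^v)\vee\mathcal C_x$ and $\sigma(W^v)\vee\mathcal C_x\vee\mathcal R_x$. Therefore
$$\begin{aligned}
\int_0^s\sum_{b\le x}\|(H-H_x)X_b\|^2dv&\le2I(X;W^s\mid\mathcal C_x)-2I(X;W^s\mid\mathcal C_x\vee\mathcal R_x)\\
&=2I(W^s;\mathcal R_x\mid\mathcal C_x)\le2I(g).
\end{aligned} \tag{8}$$
The equality is the chain rule, since $W^s$ is independent of $\mathcal C_x\vee\mathcal R_x$ given $X$. The symmetric bound holds for $H^x$.

For $b<b'$ put $d=b'-b$, $x=b+\lfloor d/3\rfloor$ and $y=b'-\lfloor d/3\rfloor$. Apply (F4) with $H'=H_x$ and $H''=H^y$. Each term in the bracket is a covariance across a distance of at least $g$, and of at least $dm/6$ when $d\ge4$.

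For $d\le3$, (F2) with $q=p$ bounds the bracket by $C\beta(g)^{1-2/p}$. For $d\ge4$, (F2) with $q=r$ and $\|X_b\|_r\le C\sqrt m$ bounds it by $Cm(dm)^{-a'}$, where $a'=a(1-2/r)>1$.

The remaining term in (F4) is at most
$$\tfrac12\|(H-H_x)X_b\|^2+\tfrac12\|(H-H^y)X_{b'}\|^2.$$
Each pair $(b,x)$, and each pair $(y,b')$, arises at most three times. Lemma 1 bounds $\|HX_b\|^2$. Averaging over $v\in[0,s]$ and using (8), we obtain
$$\frac1B\Big\|E\Big[\sum_bX_b\,\Big|\,\mathcal F_{J\setminus A}\Big]\Big\|^2\le C\Big\{(\beta(g)+\sqrt s)^{1-2/p}+m^{1-a'}+\frac{I(g)}s\Big\}.$$
The sum over the dates of $A$ outside the cores has squared norm at most $CBg$, and $Bm\le|J|$. Let $m\to\infty$ and then $s\to0$. ∎

### A.5 Proof of Theorem 2

Put $m=\lceil(\tau/|D_\tau|)^{1/2}\rceil$ in case (ii). In case (i), let $m$ be the larger of this number and $m_\tau$. Let $A$ be the union of the cells $((j-1)m,jm]\subset[1,\tau]$ that miss $D_\tau$. In both cases $m\to\infty$, $m=o(\tau)$ and $\tau-|A|=o(\tau)$. By Theorem 1, $\rho_m(\tau)\to0$.

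Fix an integer $q$. Choose cells $c_1<\dots<c_q$ of $A$, with $c_j$ located at $(j-1)\tau/q+o(\tau)$. Let $J_0$ consist of all dates before $c_1$. Let $J_j$ consist of the dates between $c_j$ and $c_{j+1}$, with $J_q$ ending at $\tau$.

For $1\le j\le q$ put $\xi_j=\tau^{-1/2}S_{J_j}$ and $\mathcal C_j=\mathcal F_{D_\tau\cap J_j}$. By (F3), $\|Z_\tau-\sum_j\xi_j\|\to0$ and
$$\|E[\xi_j\mid\mathcal C_j]\|\le\rho_m(\tau)^{1/2}+C(1-|A|/\tau)^{1/2}\to0 .$$
Let $\psi_j=E[e^{is\xi_j}\mid\mathcal C_j]$. Since $|e^{iz}-1-iz|\le2|z|^{p/2}$,
$$\|\psi_j-1\|\le o(1)+C|s|^{p/2}q^{-p/4}.$$

By (F1), the shocks on $J_0,\dots,J_q$ can be made independent at a total variation cost of $q\beta(m)\to0$. Under the product law the $\psi_j$ are independent, and the conditional expectation of $e^{is\sum_j\xi_j}$ given $\mathcal A_\tau$ is $\prod_j\psi_j$. Its variance is
$$\prod_jE|\psi_j|^2-\prod_j|E\psi_j|^2\le\sum_j\|\psi_j-1\|^2\le o(1)+C|s|^pq^{1-p/2}.$$
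Hence, uniformly over complex $\mathcal A_\tau$-measurable $\zeta$ with $|\zeta|\le1$,
$$\big|E[\zeta(e^{isZ_\tau}-Ee^{isZ_\tau})]\big|^2\le o(1)+C|s|^pq^{1-p/2}.$$
Let $\tau\to\infty$ and then $q\to\infty$. Since $Ee^{isZ_\tau}\to e^{-s^2\eta/2}$, (2) follows. ∎

### A.6 Proof of Theorem 3

Pass to a subsequence on which $\epsilon_h\equiv\bar\beta(2m_h)/12$ satisfies $\epsilon_h\le1$ and $\epsilon_{h+1}\le\epsilon_h/2$, and on which every $k_h$ is large.

*Step 1: construction.* Let $\omega_t$, $t\in\mathbb Z$, be independent fair signs. Fix $h$ and suppress it in the notation. Put $N=\lfloor\frac13\log_2k\rfloor$. For $1\le j\le N$ and $t\in\mathbb Z$ define
$$L_j=m2^{N+j},\qquad\zeta_{j,t}=L_j^{-1/2}\sum_{t-L_j<s\le t}\omega_s,\qquad q_j=P\big(\zeta_{j,t}>\sqrt{\log N}\big).$$
By the Berry–Esseen theorem, $q_j\ge1-\Phi(\sqrt{\log N})-2^{-N/2}\ge1/N$, as $k$ is large.

Call a triple $c=(h,j,t)$ a *channel*, with range $J_c=(t-L_j,t+m]$. Mark each channel independently with probability $\epsilon/(Nq_jL_j)$. Let $E_c$ be the event that $c$ is marked and $\zeta_{j,t}>\sqrt{\log N}$. Then $P(E_c)=\epsilon/(NL_j)$.

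Each channel carries one *share* at each date of its range. Initially all shares are uniform on $\mathbb R/\mathbb Z$, and independent of each other and of the signs and marks. If $E_c$ occurs, change the last $m$ shares of $c$ so that, in each residue class of dates modulo $m$, the shares of $c$ sum to zero.

The shares at date $s$ form a countable family indexed by $(h,j,t-s)$. Encode this family as a number $V_s\in[0,1]$ by a fixed Borel injection, and set
$$\nu_s=\omega_s(1+\gamma V_s/3).$$
Then $\nu_s$ determines $\omega_s$ and all shares at date $s$. The process is a stationary function of an iid sequence, so it is ergodic. The only signs on which $V_s$ depends are dated before $s$, so the $\nu_s$ are martingale differences.

*Step 2: mixing.* Fix $g\ge1$ and put $x=\lfloor(g-1)/2\rfloor$. Say that a channel *straddles* if its range contains both $x$ and $x+1$. To *switch off* a channel is to keep its initial shares whether or not $E_c$ occurs.

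If all straddling channels are switched off, then $(\nu_s)_{s\le x}$ and $(\nu_s)_{s>x}$ depend on disjoint sets of independent inputs, and so are independent. We bound the effect of this operation on the law of $(\nu_s)_{s\notin[1,g-1]}$.

First take a straddling channel with $2m_h<g$. Its range either lies in $[1,g-1]$ or contains $m_h$ consecutive dates of $[1,g-1]$. In both cases every residue class has an unobserved share. Given the signs and marks, on $E_c$ the shares in a residue class are uniform subject to summing to zero, so any proper subset of them is iid uniform. Different classes and channels are conditionally independent. Switching off all such channels therefore does not change the law.

Switching off the other straddling channels changes nothing unless one of their events $E_c$ occurs. That has probability at most
$$\sum_{h:\,2m_h\ge g}\ \sum_{j=1}^{N}(L_j+m_h)\frac{\epsilon_h}{NL_j}\le2\sum_{h:\,2m_h\ge g}\epsilon_h\le\frac{\bar\beta(g)}3 .$$
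A law within $d$ of some product law is within $3d$ of the product of its own marginals. Hence $\beta(g)\le\bar\beta(g)$.

*Step 3: prediction.* Fix $h$ again, and put $\tau=km$ and $D=\{m,2m,\dots,km\}$. For $L_j\le t\le\tau-m$, the event $E_{j,t}\equiv E_{(h,j,t)}$ coincides almost surely with the event that the shares of this channel at the dates in $D$ sum to zero. Put
$$\mu_j=E\big[\zeta_{j,t}\mid\zeta_{j,t}>\sqrt{\log N}\big]\ge\sqrt{\log N}.$$
The following variable is then $\mathcal F_D$-measurable up to a null set:
$$F=\sum_{j=1}^N\frac{\sqrt{L_j}}{\epsilon\mu_j}\sum_{t=L_j}^{\tau-m}\big(1_{E_{j,t}}-P(E_{j,t})\big).$$

Let $\kappa=\epsilon\log N$, which tends to $\lambda/12$. Given the signs, the events $E_{j,t}$ are independent. Therefore
$$\|F-E[F\mid\omega]\|^2\le\sum_{j=1}^N\frac{L_j}{\epsilon^2\mu_j^2}\cdot\frac{\tau\epsilon}{NL_j}\le\frac\tau\kappa. \tag{9}$$
The conditional mean is
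$$E[F\mid\omega]=\frac1N\sum_jL_j^{-1/2}\sum_tG_{j,t},\qquad G_{j,t}=\frac{1\{\zeta_{j,t}>\sqrt{\log N}\}-q_j}{q_j\mu_j}.$$

Each $G_{j,t}$ is a centered symmetric function of $L_j$ signs, with $\langle G_{j,t},\zeta_{j,t}\rangle=1$ and $\|G_{j,t}\|^2\le N/\log N$. Expand it in products of distinct signs. Then $G_{j,t}=\zeta_{j,t}+r_{j,t}$, where $r_{j,t}$ has only terms of degree $d\ge2$. All terms of degree $d$ have a common coefficient $g_j(d)$.

For $i\le j$ we have $\binom{L_i}d\le(L_i/L_j)^d\binom{L_j}d$. The Cauchy–Schwarz inequality thus gives
$$|\langle r_{i,t},r_{j,t'}\rangle|\le\sum_{d\ge2}\binom{L_i}d|g_i(d)g_j(d)|\le\frac{L_i}{L_j}\cdot\frac N{\log N}.$$
For given $t$, the left side is nonzero for at most $2L_j$ values of $t'$. The contribution of the $r_{j,t}$ to $E[F\mid\omega]$ therefore has squared norm at most
$$\frac{4\tau}{N\log N}\sum_{i\le j}\sqrt{L_i/L_j}=O(\tau/\log N)=o(\tau).$$

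In $L_j^{-1/2}\sum_t\zeta_{j,t}$, each $\omega_s$ with $1\le s\le\tau$ has a coefficient in $[0,1]$. The coefficient equals one except for at most $2L_N+m=o(\tau)$ dates. With $S=\sum_{s=1}^\tau\omega_s$, it follows that $\|E[F\mid\omega]-S\|^2=o(\tau)$.

By orthogonality and (9),
$$\frac1\tau\Big\|S-\frac\kappa{1+\kappa}F\Big\|^2\le\frac1{(1+\kappa)^2}+\frac\kappa{(1+\kappa)^2}+o(1)=\frac{12}{\lambda+12}+o(1).$$
Finally, the martingale property gives $\|Z_\tau-S/\sqrt\tau\|\le\gamma/3$ and $\|Z_\tau\|\ge1$. Thus
$$\frac{\|Z_\tau-E[Z_\tau\mid\mathcal F_D]\|^2}{\|Z_\tau\|^2}\le\frac{12}{\lambda+12}+\gamma+o(1),$$
which is the assertion. ∎

### A.7 Proof of Theorem 4 and Corollary 1

Assume (b). Choose $\epsilon_\tau\to0$ so slowly that $m_\tau=\lceil\epsilon_\tau\tau/k_\tau\rceil$ satisfies $\bar\beta(m_\tau)\log\log\tau\to0$. Since $\bar\beta>0$, this forces $m_\tau\to\infty$. Hence $k_\tau m_\tau\le2\epsilon_\tau\tau$ eventually, and Theorem 2(i) gives (a).

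For the converse, note that (2) and $|z-s^{-1}\sin sz|\le|s|z^2/2$ imply $E[Z_\tau\mid\mathcal A_\tau]\to0$ in $L_1$. For bounded martingale differences $\|Z_\tau\|_4$ is bounded. For such processes, shortness therefore implies
$$\|E[Z_\tau\mid\mathcal F_{D_\tau}]\|\to0. \tag{10}$$
If $k_\tau\ne o(\tau)$, independent signs and $D_\tau=[1,k_\tau]$ violate (10).

So let $k_\tau=o(\tau)$ and suppose that (b) fails for some $\epsilon$. By monotonicity we may take $\epsilon\le1$. Put $m_\tau=\lfloor\epsilon\tau/(2k_\tau)\rfloor$, which tends to infinity. Along a subsequence, $\bar\beta(2m_\tau)\log\log\tau$ is bounded away from zero. There $m_\tau=O(\log\log\tau)$, so $\log\log k_\tau\sim\log\log\tau$. Along a further subsequence, $\bar\beta(2m_\tau)\log\log k_\tau\to\lambda\in(0,\infty]$.

Apply Theorem 3 with $\gamma<\lambda/(\lambda+12)$, and take $D_\tau=\{m_\tau,2m_\tau,\dots,k_\tau m_\tau\}$. By the martingale property,
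$$E[Z_\tau\mid\mathcal F_{D_\tau}]=(k_\tau m_\tau/\tau)^{1/2}E[Z_{k_\tau m_\tau}\mid\mathcal F_{D_\tau}].$$
Since $k_\tau m_\tau/\tau\to\epsilon/2$, (10) fails. This proves Theorem 4.

The first row of Corollary 1 follows from Theorem 2(ii) and the example of independent signs. The second and third rows are Theorem 4 with $\bar\beta(m)$ a multiple of $e^{-cm}$ or of $m^{-a}$.

For the last row we may reduce $k_\tau$ so that $k_\tau\le\sqrt\tau$. Put $m_\tau=\lfloor\tau/k_\tau\rfloor$ and take a subsequence along which both $k_\tau$ and $m_\tau$ increase strictly. Choose $\bar\beta$ with $\bar\beta(2m_\tau)=(\log\log k_\tau)^{-1/2}$ on this subsequence. Theorem 3 applies with $\lambda=\infty$, and (10) fails as before. ∎

### A.8 Proof of Theorem 5 and Corollary 2

Given the whole path of the shocks, the $y_i$ are iid with an $\mathcal A_\tau$-measurable law. Using regular conditional distributions,
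$$E[e^{itY_n+isZ_\tau}\mid\mathcal A_\tau]=E[e^{itY_n}\mid\mathcal A_\tau]\,E[e^{isZ_\tau}\mid\mathcal A_\tau].$$
By Condition 2 and a Taylor expansion, the first factor is within $O(n^{-\delta/2})$ of $e^{-t^2\sigma_\tau^2/2}$. The bound is nonrandom and uniform over $|t|\le M$.

The second factor is Lipschitz in $s$ with constant $E[|Z_\tau|\mid\mathcal A_\tau]$, which is bounded in $L_1$. A finite grid therefore makes (2) uniform over $|s|\le M$. This proves Theorem 5.

The coefficients of $Y_n$ and $Z_\tau$ in $T_{n,\tau}$ are $\mathcal A_\tau$-measurable, and bounded by $\bar K^{1/2}$ and $\eta^{-1/2}$ respectively. If the design is short, Theorem 5 thus gives $Ee^{isT_{n,\tau}}\to e^{-s^2/2}$.

Conversely, take $\alpha_Z=1_G$ and $\alpha_Y=1-1_G$ for arbitrary events $G=G_\tau\in\mathcal A_\tau$. Asymptotic normality of $T_{n,\tau}$ and the bound on the first factor give
$$E\big[1_{G}(e^{isZ_\tau/\sqrt\eta}-e^{-s^2/2})\big]\to0 .$$
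Choose $G$ according to the sign of the real or imaginary part of $E[e^{isZ_\tau/\sqrt\eta}\mid\mathcal A_\tau]-e^{-s^2/2}$. This yields (2). ∎
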